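# Diverse Agents Need Few Copies to Win, Unless Voting Is Monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study teams of biased, randomized agents about which little is assumed. An agent's biased view gets each pairwise comparison right with advantage $\alpha$, and its vote follows that view on each comparison with advantage $\beta$. We show that the votes of such agents can be pure noise, so diversity alone does not suffice. Running several copies of every agent repairs this, and we determine how many copies are needed, including the leading constants as $\alpha,\beta\to0$. With a fixed number $m\ge3$ of alternatives, the answer is $\frac{m(m-1)}{\pi^2}\ln\frac1\alpha\ln\frac1\beta$. If one number of copies must serve every $m$, it is $\frac1\beta\ln\frac1\alpha$. If the voting rule must be monotone, it is $\frac2{\beta^2}\ln\frac1\alpha$, even for three alternatives.

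## 1 Introduction

Jiang et al. [8] explain the success of diverse teams of software agents through two stages of noise. The first turns the true ranking of the alternatives into an agent's biased view, and the second turns that view into a vote. Copies of an agent share the first stage, so a team made of one agent's copies keeps making mistakes. A team of many different agents becomes perfect, provided that the noise models are well behaved.

The proviso is our starting point. In the tradition of Condorcet, one would like to assume only that each stage tends to preserve each pairwise comparison. Jiang et al. observe that this property can be lost when two stages are composed, and they strengthen the assumption on the first stage. We keep the weak assumption and change the team instead. *How many copies of each agent does a large diverse team need?*

The obvious approach is to run enough copies to learn every agent's view, and then hold an election among the views. We show that this is asymptotically optimal among monotone voting rules, and exponentially wasteful in general.

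The closest earlier work concerns populations of coins, each tossed several times [9, 13]. In particular, Zhang and Amini [14] decide whether most coins favor heads by estimating a polynomial approximation of the sign function. With unlimited coins this improves quadratically on taking a majority for each coin, and they prove a matching lower bound. Their lower bound does not transfer to our setting. With two alternatives our problem is trivial, and with more, a ranking reveals how the agent treats all the other pairs. That information turns out to give an exponential improvement over the polynomial method. Aiyer and Shao [1] also count repetitions, but for pairwise comparisons generated from cardinal utilities.

### 1.1 Our Approach and Results

We first exhibit agents whose votes are exactly uniform, although both stages preserve pairwise majorities. No voting rule can succeed with one copy of each. Our main result quantifies the remedy.

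**Theorem 2 (simplified and informal).** *Let the two stages preserve every pairwise comparison with advantages $\alpha$ and $\beta$. As $\alpha,\beta\to0$, the least number of copies per agent that lets a large team find the best alternative is asymptotic to the following.*

| Voting rule | Alternatives | Copies per agent |
|---|---|---|
| monotone | any $m\ge3$ | $2\beta^{-2}\ln(1/\alpha)$ |
| arbitrary | worst case over $m$ | $\beta^{-1}\ln(1/\alpha)$ |
| arbitrary | fixed $m\ge3$ | $\frac{m(m-1)}{\pi^2}\ln(1/\beta)\ln(1/\alpha)$ |

The upper bound in the second row is the polynomial method mentioned above. For the third row we use a *rational* approximation of the sign function and clear its denominators, as Beigel et al. [3] do in complexity theory. The key observation is that the product of the denominators over all pairs does not depend on the agent's view, so it only gives the agent a positive weight. A common factor across questions also appears in the work of Han et al. [7], whose goal is to dominate a single query to one predictor.

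Most of our work goes into the lower bounds. In particular, we show that every rule must pay for all $\binom m2$ denominators in full. The proof extracts rational approximations from a separating polynomial, in the spirit of Sherstov [12], and uses an integral estimate of Newman [11]. The new step shows that the costs of different pairs add up.

## 2 Background

Let $A$ be a set of $m$ alternatives, and let $N=\binom m2$. For a ranking $\sigma$, we write $\sigma(i)$ for its $i$th alternative. The *margins* of a distribution over rankings are
$$x_{cd}=\Pr[c\succ d]-\Pr[d\succ c].$$
Permutations of $A$ act on rankings, distributions and margins by relabeling.

### 2.1 Noise Models

A *noise model* $P$ assigns a distribution $P(\sigma)$ over rankings to each ranking $\sigma$. It is *neutral* if $P(g\sigma)=gP(\sigma)$ for every permutation $g$. A neutral model is thus specified by its value at one ranking. Following [8], it is *PM-$\alpha$* if it is neutral and the margins of $P(\sigma)$ satisfy $x_{cd}\ge\alpha$ whenever $c\succ_\sigma d$. Throughout, $\alpha,\beta\in(0,1)$.

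### 2.2 Approximations of the Sign Function

We approximate $\operatorname{sgn}x$ on $\beta\le|x|\le1$ in three ways.

- *Majorities.* Let $\delta_k(\beta)$ be the probability that a sum of $k$ independent signs of mean $\beta$ is negative, with a tie counting one half. For signs of mean $x$, the expected sign of the sum is within $2\delta_k(\beta)$ of $\operatorname{sgn}x$.

- *Polynomials.* Let $E_k(\beta)$ be the least uniform error of a polynomial of degree at most $k$. An odd polynomial attains it.

- *Rational functions.* We use Zolotarev's theorem in the following form [2, Corollary 3.2 and the proof of Theorem 3.3]. For every $\ell\ge1$ there are an odd polynomial $p$ and an even, strictly positive polynomial $q$, with nonnegative coefficients and degrees at most $\ell$, such that
$$\left|\frac{p(x)}{q(x)}-\operatorname{sgn}x\right|\le4\exp\left(-\frac{\pi^2\ell}{2\ln(4/\beta)}\right)\qquad(\beta\le|x|\le1).\tag{1}$$

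Eremenko and Yuditskii [6] found the asymptotics of $E_k(\beta)$ for fixed $\beta$. We need cruder bounds that are uniform in $\beta$; they are proved in Appendix A.

**Lemma 1.** *Let $\lambda=\frac{1-\beta}{1+\beta}$, $\ell=\lceil k/2\rceil$ and $\kappa\in(0,1]$. Then*
$$\lambda^{\sqrt k/2}(1-\beta^2)^{k/2}\le2\delta_k(\beta)\le(1-\beta^2)^{k/2},\qquad \frac\kappa7\lambda^{(1+2\kappa)\ell}\le E_k(\beta)\le2\lambda^\ell.$$

## 3 Theoretical Results

We use the model of [8] in a single state, with true ranking $\sigma^*$.

**Ballots of agents.** An *agent* consists of a PM-$\alpha$ model $P^1$ and a PM-$\beta$ model $P^2$. It draws a *biased truth* $\rho\sim P^1(\sigma^*)$, and each of its $k$ copies independently draws a vote from $P^2(\rho)$. The $k$ votes form the agent's *ballot*. Different agents are independent and may have different noise models.

**Rules for teams.** A *rule* maps any number $n$ of ballots to a distribution over alternatives. It may depend on $m,k,\alpha,\beta$, but it does not know the noise models. It need not be anonymous or neutral. It is *monotone* if moving an alternative up in a vote never reduces that alternative's probability of winning.

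A rule is *perfect* if, for every $\sigma^*$ and every infinite sequence of agents, it selects $\sigma^*(1)$ from the first $n$ ballots with probability tending to 1. This adapts accuracy in the limit [4]. By bounded convergence, a perfect rule also succeeds when the agents are drawn independently from a distribution on finitely many agents.

### 3.1 Limits of Diversity

For two alternatives, the composition of the stages is PM-$\alpha\beta$, and one copy suffices. For three, Jiang et al. show that the composition can reverse a majority. In fact it can erase all information. The proof appears in Appendix B.

**Theorem 1.** *There are two PM-$\frac16$ noise models on three alternatives whose composition outputs a uniformly random ranking, whatever the true ranking.*

The next lemma reduces the study of rules to that of a single ballot. Its proof is in Appendix C.

**Lemma 2.**

1. *Let $F_{cd}=-F_{dc}$ be real functions of a ballot. Suppose that $\mathbb E F_{cd}$ is at least a positive constant for all agents and all true rankings with $c\succ d$. Then selecting an alternative $c$ that maximizes $\min_{d\ne c}\sum_iF_{cd}(\text{ballot }i)$, with uniform tie breaking, is a perfect rule.*

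2. *Suppose that a perfect rule exists. Fix $\sigma^*$, and let $\tau$ exchange its top two alternatives. Then some function $F$ of a ballot is symmetric in the $k$ votes, satisfies $F\circ\tau=-F$, and has $\mathbb EF>0$ for every agent under $\sigma^*$.*

3. *For every polynomial of degree at most $k$ in the margins, there is a function of $k$ votes whose expectation equals that polynomial whenever the votes are drawn independently from a common distribution.*

### 3.2 Team Formation and the Main Theoretical Result

Let $K_m$ be the least $k$ for which a perfect rule exists, and let $K_m^{\rm mon}$ be the least $k$ for which a perfect monotone rule exists. Any larger $k$ also works, because extra votes can be ignored. Let $K_\infty=\sup_mK_m$. The symbol $\sim$ means that the ratio tends to 1 as $\alpha,\beta\to0$, at any relative speed.

**Theorem 2.**

1. *Let $m\ge3$. If $\delta_k(\beta)<\alpha/2$, then $K_m^{\rm mon}\le k$. If $\delta_k(\beta)\ge6\alpha$, then $K_m^{\rm mon}>k$. Consequently,*
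$$K_m^{\rm mon}\sim\frac{2\ln(1/\alpha)}{\beta^2}.$$

2. *If $E_k(\beta)<\alpha$, then $K_m\le k$ for every $m$. If $E_k(\beta)>\alpha$, then $K_m>k$ for all sufficiently large $m$. Consequently,*
$$K_\infty\sim\frac{\ln(1/\alpha)}{\beta}.$$

3. *For each $m\ge3$ there are constants $C_m,\beta_m>0$ such that, for $\alpha<1/3$ and $\beta\le\beta_m$,*
$$\left(1-\frac{C_m}{\sqrt{\ln(1/\beta)}}\right)\frac{2N}{\pi^2}\ln\frac1{3\alpha}\ln\frac1\beta\ \le\ K_m\ \le\ N+\frac{2N}{\pi^2}\ln\frac4\alpha\ln\frac4\beta.$$
*Consequently,*
$$K_m\sim\frac{m(m-1)}{\pi^2}\ln\frac1\alpha\ln\frac1\beta.$$

The three parts are proved in Appendices D, E and F.

Part 2 also determines when the diverse team of [8] needs no repair, since $E_1(\beta)=E_2(\beta)=\frac{1-\beta}{1+\beta}$. Suppose that both stages are PM-$\alpha$. If $\alpha>\sqrt2-1$, one copy of each agent suffices for every $m$. If $\alpha<\sqrt2-1$ and $m$ is large, no rule is perfect even with two copies.

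## 4 Discussion

Like the main theorem of [8], our results let the number of agents grow. They count copies per agent, and we do not claim a saving in total computation. The explicit team size that we obtain for the rule in part 3 is quasipolynomial in $1/\alpha$ and $1/\beta$ for fixed $m$ (Appendix F).

Two questions remain open. Our lower bounds use agents with different noise models, and we do not know how many copies are needed when all agents share the same unknown models. We also do not know how $K_m$ passes from the regime of part 3 to that of part 2 when $m$ grows with $1/\beta$.

## A Proof of Lemma 1

**Majorities.** A string $\omega$ of $k$ signs with sum $S$ has probability $\mu(\omega)=2^{-k}(1-\beta^2)^{k/2}\lambda^{-S/2}$. Hence
$$2\delta_k(\beta)=\sum_\omega\min\{\mu(\omega),\mu(-\omega)\}=(1-\beta^2)^{k/2}\,\mathbb E\lambda^{|S|/2},\tag{2}$$
where the expectation is over fair signs. This expectation is at most 1, and it is at least $\lambda^{\sqrt k/2}$ by Jensen's inequality.

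**Polynomials.** An odd polynomial of degree at most $k$ has the form $xR(x^2)$ with $\deg R\le\ell-1$. Its error is the maximum of $\sqrt y\,|y^{-1/2}-R(y)|$ on $[\beta^2,1]$.

For the upper bound, let $T$ be the Chebyshev polynomial of degree $\ell$ for this interval. Then $|T|\le1$ on the interval, and $|T(-s^2)|\ge|T(0)|\ge\lambda^{-\ell}/2$ for real $s$. Take
$$R(y)=\frac2\pi\int_0^\infty\frac{1-T(y)/T(-s^2)}{y+s^2}\,ds.$$
This is a polynomial of degree at most $\ell-1$. Since $y^{-1/2}=\frac2\pi\int_0^\infty\frac{ds}{y+s^2}$, its error is at most $2\lambda^\ell$.

For the lower bound, let $R$ be optimal and put $h=(1+\beta)/2$. For $|w|=1$, let $y=h^2(1-\lambda w)(1-\lambda/w)$, which lies in $[\beta^2,1]$. Average
$$h\,\bigl(y^{-1/2}-R(y)\bigr)\frac{w^{-\ell}}{1-\lambda/w}$$
over the unit circle. The modulus is at most $E_k(\beta)/|1-\lambda w|^2$, whose average is $E_k(\beta)/(1-\lambda^2)$. The term with $R$ contains only negative powers of $w$ and averages to zero. The other term is $w^{-\ell}(1-\lambda w)^{-1/2}(1-\lambda/w)^{-3/2}$. Writing $b_j=4^{-j}\binom{2j}{j}$ and taking its constant coefficient gives
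$$\frac{E_k(\beta)}{1-\lambda^2}\ge\sum_{j\ge0}(2j+1)b_jb_{j+\ell}\,\lambda^{\ell+2j}.$$
By induction, $b_j\ge(4j+1)^{-1/2}$. Therefore
$$(2j+1)b_jb_{j+\ell}\ge\frac{2j+1}{4j+2\ell+1}.$$
The right side increases with $j$ and is at least $\kappa/7$ at $j=\lfloor\kappa\ell\rfloor$. Summing from this index proves the claim. $\square$

## B Proof of Theorem 1

The table specifies both models, in twelfths. The second column is $P^1(abc)$, which gives $cab$ probability zero. The remaining columns give $P^2(\rho)$, and all of these rows are relabelings of the first.

| $\rho$ | weight | $abc$ | $acb$ | $bac$ | $bca$ | $cab$ | $cba$ |
|---|---|---|---|---|---|---|---|
| $abc$ | 3 | 4 | 1 | 2 | 3 | 2 | 0 |
| $acb$ | 4 | 1 | 4 | 2 | 0 | 2 | 3 |
| $bac$ | 1 | 2 | 3 | 4 | 1 | 0 | 2 |
| $bca$ | 3 | 2 | 0 | 1 | 4 | 3 | 2 |
| $cba$ | 1 | 0 | 2 | 3 | 2 | 1 | 4 |

The comparisons $a\succ b$, $a\succ c$, $b\succ c$ have probabilities $\frac7{12},\frac8{12},\frac7{12}$ under $P^1(abc)$, and $\frac7{12},\frac7{12},\frac9{12}$ under $P^2(abc)$. Both models are therefore PM-$\frac16$. Each of the six vote columns has weighted sum 24, so the vote is uniform. By neutrality this holds for every true ranking. $\square$

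## C Proof of Lemma 2

**Part 1.** The summands are bounded and independent. By Hoeffding's inequality, with probability tending to 1, the sum for $(\sigma^*(1),d)$ is positive for every $d\ne\sigma^*(1)$. Then $\sigma^*(1)$ has a positive minimum, and every other alternative has a negative one.

**Part 2.** Let $\mathcal C$ be the convex hull of the ballot distributions of all agents under $\sigma^*$. It is compact, because the agents form a compact set and the ballot distribution depends continuously on the agent. The corresponding set under $\tau\sigma^*$ is $\tau\mathcal C$.

On independent ballots from a distribution in $\mathcal C\cap\tau\mathcal C$, a perfect rule would select each of two different alternatives with probability tending to 1. So the sets are disjoint. By strict separation, some function $F_0$ has a larger expectation at every point of $\mathcal C$ than at every point of $\tau\mathcal C$. Take $F=F_0-F_0\circ\tau$, and average it over the orders of the $k$ votes.

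**Part 3.** Replace a monomial $x_{c_1d_1}\cdots x_{c_jd_j}$ by the product of $j$ signs, the $i$th of which is $+1$ exactly when vote $i$ ranks $c_i$ above $d_i$. Extend linearly. $\square$

In the remaining appendices, $a$ and $b$ are the first and second alternatives of $\sigma^*$, and $\tau$ exchanges them.

## D Proof of Theorem 2, Part 1

**Upper bound.** Let $F_{cd}$ be the sign of the majority of $c$ over $d$ within a ballot. If $c\succ_{\sigma^*}d$, then $\mathbb EF_{cd}\ge\alpha-2\delta_k(\beta)>0$. The rule of Lemma 2 is therefore perfect. Raising $c$ weakly increases its minimum and weakly decreases every other minimum, so the rule is monotone.

**Lower bound.** Let $\varepsilon=3\alpha$. The hypothesis gives $4\varepsilon\le2\delta_k(\beta)\le1$. Let $c=\sigma^*(3)$. Any further alternatives stay at the bottom in their true order, and we omit them.

We define two agents. In both, the first stage outputs $abc$ and $bac$ with probability $1/3$ each. The remaining probability and the second stages are as follows.

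| Agent | probability $\frac{1+\varepsilon}6$ | probability $\frac{1-\varepsilon}6$ | second stage |
|---|---|---|---|
| I | $cab$ | $bac$ | swap positions 2 and 3 with probability $\frac{1-\beta}2$ |
| II | $abc$ | $bca$ | no noise |

Each first stage has margin $\alpha$ on $(a,b)$ and at least $1/3>\alpha$ on the other pairs. Both second stages are PM-$\beta$.

Choose one of the two agents uniformly. We will make its ballot distribution $\tau$-invariant by raising $a$. The part that comes from the two outcomes of probability $1/3$ is already invariant. In units of $1/12$, the rest consists of:

1. mass $1+\varepsilon$ on $\{cab,cba\}^k$, with independent votes of margin $\beta$ on $(a,b)$;
2. mass $1-\varepsilon$ on $\{bac,bca\}^k$;
3. mass $1+\varepsilon$ on the unanimous ballot $(abc)^k$;
4. mass $1-\varepsilon$ on $(bca)^k$.

By (2), the first item contains a $\tau$-invariant part of mass $4\varepsilon$. Keep that part, and raise $a$ in the remainder to obtain $(acb)^k$. Also raise $a$ to obtain $(bac)^k$ from the whole second item and from mass $2\varepsilon$ of the fourth. Now $(abc)^k$ and $(bac)^k$ each have mass $1+\varepsilon$, while $(acb)^k$ and $(bca)^k$ each have mass $1-3\varepsilon$. The resulting distribution $\nu$ is $\tau$-invariant.

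A perfect monotone rule must select $a$ from independent samples of $\nu$ with probability tending to 1. By symmetry, $\nu$ is also obtained by raising $b$ when the truth is $\tau\sigma^*$. The rule must then select $b$ with probability tending to 1, a contradiction.

**Asymptotics.** For fixed $\theta>0$ and $k=\lceil2\theta\beta^{-2}\ln(1/\alpha)\rceil$, Lemma 1 gives $\delta_k(\beta)=\alpha^{\theta+o(1)}$. The upper bound eventually applies if $\theta>1$, and the lower bound if $\theta<1$. $\square$

## E Proof of Theorem 2, Part 2

**Upper bound.** Let $p$ be an optimal odd polynomial. By Lemma 2, there is a score $F_{cd}$ whose expectation, given the biased truth $\rho$, is $p(x_{cd})$. Here $x$ denotes the margins of $P^2(\rho)$. If $c\succ_{\sigma^*}d$, then
$$\mathbb EF_{cd}\ge\mathbb E\operatorname{sgn}x_{cd}-E_k(\beta)\ge\alpha-E_k(\beta)>0.$$

**Lower bound.** Suppose that $E_k(\beta)>\alpha$. There is $\gamma\in(\beta,1)$ with $E_k(\gamma)>\alpha$. Otherwise the optimal polynomials for $\gamma\downarrow\beta$, being bounded on a fixed interval, would have a limit with error at most $\alpha$. Choose $\eta\in(0,1/k)$ with $(1-k\eta)\gamma-k\eta\ge\beta$.

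Let $r$ be large, let $m\ge2+4(r-1)/(1-\alpha)$, and suppose that $F$ is as in part 2 of Lemma 2. We hide the pair $(a,b)$ among $r$ pairs, and show that $F$ gains almost nothing from observing the others.

**Step 1: Blocks.** Block $j\in\{1,\dots,r\}$ consists of positions $2j-1$ and $2j$. Define a random ranking $\rho_j$ as follows. Put $a,b$, in this order, in block $j$. Fill the other blocks with a uniformly random sequence of distinct other alternatives. List the rest below the blocks in their true order.

A true comparison $c\succ d$ other than $a\succ b$ can be reversed in $\rho_j$ or $\tau\rho_j$ only if $d$ is used as a filler. This has probability $(2r-2)/(m-2)\le(1-\alpha)/2$. Hence, for any $i,j$, outputting $\rho_j$ with probability $(1+\alpha)/2$ and $\tau\rho_i$ otherwise defines a PM-$\alpha$ model.

For $\omega\in\{\pm1\}^r$, let $\rho^\omega$ be $\rho$ with block $j$ reversed whenever $\omega_j=-1$. Call a distribution $R$ on $\{\pm1\}^r$ *admissible* if every coordinate has mean at least $\beta$. Then $\rho\mapsto\rho^\omega$ with $\omega\sim R$ is PM-$\beta$. Define
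$$F_j(\omega^1,\dots,\omega^k)=\mathbb E_{\rho_j}F\bigl(\rho_j^{\omega^1},\dots,\rho_j^{\omega^k}\bigr),\qquad f_j(R)=\mathbb E_{R^{\otimes k}}F_j.$$
Positivity of $\mathbb EF$ gives, for all admissible $R$ and all $i,j$,
$$(1+\alpha)f_j(R)>(1-\alpha)f_i(R)>0.\tag{3}$$
The second inequality follows from the first with equal indices.

For $s\in\{\pm1\}^r$, let $sR$ be the image of $R$ under coordinatewise multiplication by $s$. Reversing block $j$ of $\rho_j$ applies $\tau$, while reversing another block preserves its distribution. Therefore
$$f_j(sR)=s_jf_j(R).\tag{4}$$

**Step 2: Keeping the scores away from zero.** Scale $F$ so that the largest absolute value of any $F_j$ is 1. Let it be attained by $F_{j_0}(\xi^1,\dots,\xi^k)$. For $t\in\mathbb R^k$, put
$$R_t=\Bigl(1-\sum_lt_l\Bigr)R+\sum_lt_l[\xi^l],$$
where $[\xi]$ is a point mass. Extend $f_j$ to signed measures by the same formula. Then $t\mapsto f_{j_0}(R_t)$ is a polynomial of degree at most $k$.

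On the hyperplane $\sum_lt_l=1$, this polynomial agrees with a unique homogeneous form of degree $k$. By symmetry of $F_{j_0}$, the coefficient of $t_1\cdots t_k$ in that form is $\pm k!$. This coefficient is a fixed linear functional on a finite-dimensional space of polynomials. So, for $t$ uniform in $[0,\eta]^k$,
$$\mathbb E_t|f_{j_0}(R_t)|\ge c_0>0,$$
where $c_0$ depends only on $k$ and $\eta$.

For $y\in[-1,1]^r$, let $\Pi_y$ be the product distribution with means $y$, and let $h_j(y)=\mathbb E_tf_j((\Pi_y)_t)$. If $y\in[\gamma,1]^r$ and $s\in\{\pm1\}^r$, then $s\bigl((\Pi_{sy})_t\bigr)$ is admissible by the choice of $\eta$. Thus (3) and (4) give, for these $y,s$ and all $i,j$,
$$(1+\alpha)s_jh_j(sy)\ge(1-\alpha)s_ih_i(sy)>0,\qquad h_j(y)\ge c_1:=\frac{1-\alpha}{1+\alpha}c_0.\tag{5}$$
Note that $c_1$ does not depend on $r$ or $m$.

**Step 3: Two blocks that barely interact.** Write $k$ independent samples of $\Pi_y$ as the rows of a matrix. Its columns $Z_1,\dots,Z_r$ are independent. We have $h_j(y)=\mathbb EG_j(Z_1,\dots,Z_r)$ for a function $G_j$ that does not depend on $y$ and satisfies $|G_j|\le1$. Indeed, $G_j$ is the expected value of $F_j$ after drawing $t$ and independently replacing each row by $\xi^l$ with probability $t_l$.

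We use the usual orthogonal decomposition for independent variables [5]. At $y=(\gamma,\dots,\gamma)$, let
$$\Delta_{ij}=\mathbb E[G_j\mid Z_i,Z_j]-\mathbb E[G_j\mid Z_j]\qquad(i\ne j).$$
For fixed $j$, these are mutually orthogonal projections of $G_j$, so $\sum_{i\ne j}\mathbb E\Delta_{ij}^2\le1$. By averaging, some $i\ne j$ satisfy $\mathbb E\Delta_{ij}^2+\mathbb E\Delta_{ji}^2\le2/(r-1)$. Every value of $(Z_i,Z_j)$ has probability at least $((1-\gamma)/2)^{2k}$. Hence, pointwise,
$$|\Delta_{ij}|,|\Delta_{ji}|\le\varepsilon_r:=\Bigl(\frac2{1-\gamma}\Bigr)^k\sqrt{\frac2{r-1}}.$$

Let $\varphi(u,v)$ and $\psi(u,v)$ be the values of $h_i$ and $h_j$ when $y_i=u$, $y_j=v$, and all other coordinates equal $\gamma$. The expectation of a function of one column is a polynomial of degree at most $k$ in the mean of its entries. So there are such polynomials $p_i,p_j$ with
$$|\varphi(u,v)-p_i(u)|\le\varepsilon_r,\qquad|\psi(u,v)-p_j(v)|\le\varepsilon_r\qquad(u,v\in[-1,1]).$$

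**Step 4: Extracting an approximation.** For $u,v\in[\gamma,1]$, put
$$H(u,v)=\sum_{s,s'\in\{\pm1\}}\bigl[s\,\varphi(su,s'v)+s'\psi(sv,s'u)\bigr].$$
Applying (5) to each term gives $H(u,v)\ge c_1$ and $(1+\alpha)H(u,v)\ge(1-\alpha)H(v,u)$. Moreover, $H(u,v)$ is within $8\varepsilon_r$ of the odd polynomial
$$p(u)=2\bigl[p_i(u)-p_i(-u)+p_j(u)-p_j(-u)\bigr].$$

Let $p_-$ and $p_+$ be the minimum and maximum of $p$ on $[\gamma,1]$. Taking $u$ and $v$ at these extrema yields
$$p_+-p_-\le\alpha(p_++p_-)+16\varepsilon_r,\qquad p_-\ge c_1-8\varepsilon_r.$$
For large $r$, the polynomial $2p/(p_++p_-)$ therefore shows that
$$E_k(\gamma)\le\alpha+\frac{8\varepsilon_r}{c_1-8\varepsilon_r}.$$
As $\varepsilon_r\to0$, this contradicts $E_k(\gamma)>\alpha$ for some $r$ that depends only on $k,\alpha,\beta$.

**Asymptotics.** For fixed $\theta>0$ and $k=\lceil\theta\beta^{-1}\ln(1/\alpha)\rceil$, we have $\lambda^\ell=\alpha^{\theta+o(1)}$ in Lemma 1. If $\theta>1$, eventually $E_k(\beta)<\alpha$. If $\theta<1$, choose $\kappa$ with $(1+2\kappa)\theta<1$; eventually $E_k(\beta)>\alpha$. $\square$

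## F Proof of Theorem 2, Part 3

### Part I: The upper bound

Let $\ell=1+\lfloor\frac2{\pi^2}\ln\frac4\alpha\ln\frac4\beta\rfloor$, and take $p,q$ from (1). Their error $\delta$ is less than $\alpha$. With $e$ ranging over unordered pairs, consider
$$p(x_{cd})\prod_{e\ne\{c,d\}}q(x_e)=W\cdot\frac{p(x_{cd})}{q(x_{cd})},\qquad W=\prod_eq(x_e).$$
The orientation of $e$ is irrelevant because $q$ is even. The left side has degree at most $k=N\ell$. By Lemma 2, it is the expectation of a score $F_{cd}$ given the biased truth $\rho$.

By neutrality, changing $\rho$ only permutes the numbers $|x_e|$. Thus $W$ depends on the agent but not on $\rho$. If $c\succ_{\sigma^*}d$, it follows that
$$\mathbb EF_{cd}\ge W(\alpha-\delta)\ge q(0)^N(\alpha-\delta)>0,$$
and Lemma 2 gives a perfect rule.

For an explicit team size, choose $\ell$ for $\alpha/2$ in place of $\alpha$, and scale $p,q$ so that $q(1)=1$. Their coefficients are nonnegative, so $|F_{cd}|\le p(1)\le2$ and $W\ge\beta^k$. By Hoeffding's inequality, $O(\alpha^{-2}\beta^{-2k}\log m)$ agents succeed with probability $0.99$.

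### Part II: A lemma on coefficients

Let $\|f\|$ be the sum of the absolute values of the coefficients of a polynomial $f$. For every compact box $B$ with nonempty interior, there is a constant $C_B$ such that
$$\|f\|\le C_B^k\max_B|f|\qquad(\deg f\le k,\ k\ge1).\tag{6}$$
To see this, expand $f$ in products of Chebyshev polynomials for the sides of $B$. In dimension $j$ there are at most $(k+1)^j$ terms. Each coefficient is at most $2^j\max_B|f|$ in absolute value, and each basis polynomial has norm at most exponential in $k$.

**Lemma 3.** *Let $0<\varepsilon<1$, $0<\eta\le1/2$ and $0<\beta\le\eta^2$. Let $U,V$ be nonzero real polynomials of degree at most $k$, where $k\ge1$. Suppose that $|U|\le\varepsilon|V|$ on $[\beta,\eta]$ and $|V|\le\varepsilon|U|$ on $[-\eta,-\beta]$. Put*
$$D=\frac2{\pi^2}\ln\frac1\varepsilon\ln\frac{\eta^2}\beta-k\eta.$$
*Then, for an absolute constant $C$,*
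$$\|U(\eta\,\cdot)\|+\|V(\eta\,\cdot)\|\le C^k\eta^D(\|U\|+\|V\|).$$

*Proof.* The hypotheses give
$$\int_\beta^{\eta^2}\ln\left|\frac{U(-t)V(t)}{U(t)V(-t)}\right|\frac{dt}t\ge2\ln\frac1\varepsilon\ln\frac{\eta^2}\beta.$$
Factor $U$ and $V$ over $\mathbb C$. As in Newman's argument [11], a zero $\zeta$ contributes at most
$$\int_\beta^{\eta^2}\ln\left|\frac{t+|\zeta|}{t-|\zeta|}\right|\frac{dt}t\le\int_0^\infty\ln\left|\frac{t+1}{t-1}\right|\frac{dt}t=\frac{\pi^2}2.$$
If $|\zeta|\ge\eta$, the logarithm on the left is at most $3t/\eta$, so the contribution is at most $3\eta$. There are at most $2k$ zeros in all. Hence one of the two polynomials has at least $D$ zeros of modulus less than $\eta$. By symmetry, let it be $U$.

Writing $U(t)=u_0\prod(t-\zeta)$, we obtain
$$\|U(\eta\,\cdot)\|\le|u_0|\prod(\eta+|\zeta|)\le2^k\eta^D|u_0|\prod\max(1,|\zeta|)\le2^k\eta^D\|U\|.$$
The last step is Jensen's formula on the unit circle. Finally, $|V(\eta t)|\le|U(\eta t)|\le\|U(\eta\,\cdot)\|$ for $t\in[-1,-1/2]$, so (6) bounds $\|V(\eta\,\cdot)\|$ as well. $\square$

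### Part III: The lower bound

Suppose that $k$ copies suffice, and take $F$ from part 2 of Lemma 2. Put
$$\varepsilon=3\alpha,\qquad L=\ln(1/\beta),\qquad\eta=e^{-\sqrt L}.$$
Choose $\beta_m$ so that $\beta\le\eta^2$ and $\eta\le1/N$ whenever $\beta\le\beta_m$. We turn $F$ into a polynomial in the $N$ margins, and show that a single monomial of it has high degree in every variable.

**Step 1: Prescribing the margins.** Identify antisymmetric arrays $x=(x_{cd})$ with vectors in $\mathbb R^N$. Relabeling permutes the coordinates and changes some of their signs. Adapting McGarvey's idea of controlling one pair at a time [10], define
$$Q_x(\sigma)=\frac1{m!}\Bigl(1+\frac m2\sum_{i=1}^{m-1}x_{\sigma(i)\sigma(i+1)}\Bigr).$$

If all $|x_e|\le1/N$, this is a distribution with margins $x$. Indeed, it is nonnegative. The terms involving $x_{cd}$ add mass to the $(m-1)!$ rankings with $c$ immediately above $d$, and remove the same mass from the rankings obtained by swapping the two. This preserves the total mass and all other margins, and contributes $2(m-1)!\cdot\frac m{2\,m!}x_{cd}=x_{cd}$ to the margin of $(c,d)$. Also, $gQ_x=Q_{gx}$ for every permutation $g$.

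Since $Q_x$ is affine in $x$, the function $f(x)=\mathbb E_{Q_x^{\otimes k}}F$ is a polynomial of total degree at most $k$. It satisfies $f(\tau x)=-f(x)$.

**Step 2: The modulus of $f$ is nearly invariant under relabeling.** Call $x$ *admissible* if $\beta\le|x_e|\le1/N$ for all $e$ and its signs agree with some ranking $\rho(x)$. Then $P^2(g\rho(x))=Q_{gx}$ defines a PM-$\beta$ model.

Let $y,y'$ be relabelings of an admissible $x$ with $y_{ab},y'_{ab}>0$. Let the first stage output
$$\sigma^*,\quad\tau\sigma^*,\quad\rho(y),\quad\tau\rho(y')\qquad\text{with probabilities}\qquad\tfrac13,\quad\tfrac13,\quad\tfrac{1+\varepsilon}6,\quad\tfrac{1-\varepsilon}6.$$
Its margin is $\alpha$ on $(a,b)$ and at least $1/3$ on the other pairs, so it is PM-$\alpha$. The first two outcomes cancel in $\mathbb EF$, which leaves $(1+\varepsilon)f(y)>(1-\varepsilon)f(y')$. The case $y=y'$ gives $f(y)>0$. Together with antisymmetry, this shows that for every admissible $x$ and every $g$,
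$$\operatorname{sgn}f(x)=\operatorname{sgn}x_{ab},\qquad\bigl||f(x)|-|f(gx)|\bigr|\le\varepsilon\bigl(|f(x)|+|f(gx)|\bigr).\tag{7}$$
In particular, $f$ is not the zero polynomial.

**Step 3: Shrinking any one variable shrinks $f$.** Fix a pair $e$, and a ranking in which its two alternatives are adjacent. Write $x=(t,z)$, where $t=x_e$. Let $B_e$ be the box of vectors $z$ whose signs agree with this ranking and whose entries have moduli in $[\frac1{2N},\frac1N]$. By adjacency, $(t,z)$ is admissible for $z\in B_e$ and $\beta\le|t|\le1/N$, with either sign of $t$.

Choose $g$ so that exactly one of $x_{ab}$ and $(gx)_{ab}$ is the variable $\pm t$. If $e\ne\{a,b\}$, any $g$ that maps $e$ to $\{a,b\}$ works. If $e=\{a,b\}$, any $g$ that moves this pair works, and one exists because $m\ge3$.

Fix $z\in B_e$, and put $u(t)=f(x)$ and $v(t)=\pm f(gx)$. By (7), we can choose the sign so that $uv$ has the sign of $t$ for $\beta\le|t|\le1/N$. Again by (7), $U=u-v$ and $V=u+v$ satisfy the hypotheses of Lemma 3. Since $u=(U+V)/2$ and $\|u\|,\|v\|\le\|f\|$, we get
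$$|f(\eta t,z)|\le2C^k\eta^D\|f\|\qquad\text{on }[-1,1]\times B_e.$$
Let $f^{(e)}$ be $f$ with the variable $x_e$ replaced by $\eta x_e$. By (6),
$$\|f^{(e)}\|\le M^k\eta^D\|f\|\qquad\text{for every pair }e,\tag{8}$$
where $M\ge1$ depends only on $m$.

**Step 4: The degrees add.** Let $\prod_ex_e^{\nu_e}$ be a monomial of $f$ whose coefficient has the largest modulus. This modulus is at least $(k+1)^{-N}\|f\|\ge2^{-Nk}\|f\|$. In $f^{(e)}$ the coefficient is multiplied by $\eta^{\nu_e}$. Hence (8) gives $\eta^{\nu_e}\le(2^NM)^k\eta^D$, that is,
$$\nu_e\ge D-\frac{k\ln(2^NM)}{\sqrt L}.$$
The same monomial serves all $N$ pairs, and $\sum_e\nu_e\le k$. Summing over $e$ and substituting $D$, we obtain
$$k\left(1+Ne^{-\sqrt L}+\frac{N\ln(2^NM)}{\sqrt L}\right)\ge\frac{2N}{\pi^2}\ln\frac1{3\alpha}\,\bigl(L-2\sqrt L\bigr).$$
This is the stated lower bound for a suitable $C_m$. Both bounds on $K_m$ are asymptotic to $\frac{m(m-1)}{\pi^2}\ln\frac1\alpha\ln\frac1\beta$, which completes the proof of Theorem 2. $\square$
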